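# Recovering every eigenvalue of a high dimensional integrated covariance matrix whose principal components have their own stochastic volatilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of the integrated covariance (ICV) matrix of a $p$-dimensional diffusion observed at $n$ equidistant times, with $p/n\to y>0$. If the covolatility is a scalar process times a constant matrix, not even the largest eigenvalue can be estimated consistently. We show that richer time variation can remove this obstruction. Suppose that the spot covariance matrix has constant eigenvectors and eigenvalues bounded above and below. Suppose that the log-variances of the principal components contain independent random terms, with bounded densities, along finitely many known functions of time. Suppose also that there is no drift, leverage or noise, and that $y$ is below a constant determined by these bounds. We construct a polynomial-time estimator of all $p$ eigenvalues whose *maximal* error is $O_P(\sqrt{\log n/n})$. This rate cannot be improved even if the eigenvectors are known. Every eigenvector is recovered with squared sine $O(y)$. Neither sparsity nor eigenvalue gaps are needed. The estimator is built from a realized covariance matrix with quaternion weights, and the proof is a localization argument for that matrix.

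*AMS subject classifications.* Primary 62H12; secondary 62H25, 60B20.

*Key words.* High dimension, high frequency, integrated covariance matrix, common principal components, quaternion matrix, localization.

## 1. Introduction

### 1.1. Background

Let the log prices of $p$ assets follow $d\mathbf X_t=\Theta_t\,d\mathbf W_t$, where $\mathbf W$ is a standard $p$-dimensional Brownian motion. From the increments $\Delta\mathbf X_\ell=\mathbf X_{\ell/n}-\mathbf X_{(\ell-1)/n}$, $1\le\ell\le n$, one wants to learn the spectrum of the *integrated covariance* (ICV) matrix
$$\Sigma=\int_0^1\Theta_t\Theta_t^T\,dt .$$
Its eigenvalues are the risks of the principal portfolios, and the extreme ones bound the risk of every portfolio of unit length. For fixed $p$ they can be read from the *realized covariance* (RCV) matrix $\Sigma^{\rm RCV}=\sum_\ell\Delta\mathbf X_\ell\Delta\mathbf X_\ell^T$. Aït-Sahalia and Xiu (2019) develop high frequency principal component analysis in that setting.

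### 1.2. Spectrum estimation in high dimension

When $p/n\to y>0$, the spectrum of the RCV matrix is distorted. For i.i.d. observations one can invert the Marčenko–Pastur equation [El Karoui (2008), Ledoit and Wolf (2015)] or estimate moments [Kong and Valiant (2017)].

Zheng and Li (2011) showed that for diffusions the distortion also depends on the path of $\Theta_t$. They asked how much can be learned about the spectrum of a nonsparse ICV matrix. For their class $\mathcal C$, in which $\Theta_t=\gamma_t\Lambda$ with $\gamma_t$ scalar, they normalized the increments so as to restore the Marčenko–Pastur equation. Xia and Zheng (2018) allowed microstructure noise, and Heinrich and Podolskij (2014) studied the limiting spectrum of the RCV matrix for matrix-valued time variation.

These results concern the *distribution* of the eigenvalues, which does not determine any single one. The limitation is real. With constant covolatility, an eigenvalue slightly above all the others cannot be detected with power tending to one [Onatski, Moreira and Hallin (2013)]. The same holds in class $\mathcal C$ (Proposition 1).

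### 1.3. Stochastic volatility as a source of information

In class $\mathcal C$ the principal components are constant and share one volatility path. We keep them constant and give each its own random path. Our main result, Theorem 2, is that then, for $y$ below a positive constant,
$$\max_{j\le p}|\hat\sigma_j-\sigma_j|=O_P\big(\sqrt{\log n/n}\big),$$
where the $\sigma_j$ are the eigenvalues of $\Sigma$. The volatilities must be bounded above and below, independent of $\mathbf W$, and nondegenerate in the sense of Section 2.2. The matrix $\Sigma$ may be any positive definite matrix with spectrum in a fixed compact subset of $(0,\infty)$. So the $p(p-1)/2$ unknown eigenvector parameters do not affect the rate, although their number is comparable to the number of data points.

The idea is to weight the increments by a function $g(t)\in\mathbb R^3$, regarded as an imaginary quaternion. A component with volatility $\gamma^{(j)}$ is then represented by the point
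$$\nu_j=\int g\,(\gamma^{(j)})^2\Big/\int(\gamma^{(j)})^2\in\mathbb R^3 .$$
Formal perturbation theory suggests a squared error of order $n^{-1}\sum_{k\ne j}|\nu_j-\nu_k|^{-2}$ for this component. Since $|x|^{-2}$ is locally integrable in $\mathbb R^3$, unlike in $\mathbb R$ or $\mathbb R^2$, this sum has mean of order $p/n$. However, the sampling noise has norm of order $\sqrt y$, far above the spacing $p^{-1/3}$ of the points. The proof therefore has to be nonperturbative.

The model is that of common principal components [Flury (1984)]. It is classical that changing variances identify a mixing matrix [Pham and Cardoso (2001), Rigobon (2003)]. Bachoc et al. (2022) give large-sample theory, and He and Kressner (2022) analyze joint diagonalization under small noise. For independent component analysis with i.i.d. data, Auddy and Yuan (2023) show that low-degree algorithms need about $p^2$ observations.

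The closest work we know is Bi et al. (2026), on how changes of variance across environments lower the sample complexity of source separation from quadratic to linear. We have not compared the two sets of hypotheses in detail, and we claim no priority for the linear sample size in our Theorem 1. To our knowledge, the estimator, its analysis and the recovery of the eigenvalues in Theorem 2 are new.

Several tools are borrowed. Averaging a resolvent over one diagonal entry comes from the theory of Anderson localization [Wegner (1981), Aizenman and Molchanov (1993)]. Related effects of dimension appear in physics in Fradkin (1986) and De Tomasi and Khaymovich (2022). Our search over a spectral parameter in $\mathbb R^3$ is a form of the Clifford pseudospectrum of Loring (2015). Pairing eigenvector estimates from independent subsamples to remove bias appears in Koltchinskii and Lounici (2016).

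Section 2 states the results, Section 3 proves them, and Section 4 discusses their limits.

*Notation.* $\mathbb H$ denotes the quaternions, and we identify $\mathbb R^3$ with $\operatorname{Im}\mathbb H$. Scalars multiply quaternion vectors on the right, and $B^*$ is the conjugate transpose of $B$. For $\lambda\in\mathbb H$, $B-\lambda$ means $B-\lambda I$. We write $\|B\|$ for the operator norm, $\|B\|_2$ for the Frobenius norm, and $s_1(B)\le s_2(B)\le\cdots$ for the singular values. See Zhang (1997) for quaternion linear algebra. The $j$th coordinate vector is $\mathbf 1_j$. Throughout,
$$L=\log n,\qquad \eta_0=n^{-0.49},\qquad r=n^{-0.48}.$$
Positive constants $c,C$ depend only on the constant $K$ introduced below and may differ between occurrences.

## 2. Main results

### 2.1. Individual eigenvalues cannot be estimated in class $\mathcal C$

The following is a simple form of the known barrier for weak spikes.

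**Proposition 1.** *Let $p/n\to y\in(0,1]$ and $\Theta_t=\gamma_t\Sigma^{1/2}$, where $\gamma>0$ is known and nonrandom with $\int_0^1\gamma_t^2dt=1$. For large $n$, every estimator $\hat\sigma$ satisfies*
$$\sup_{I\le\Sigma\le2I}P\big(|\hat\sigma-\|\Sigma\||\ge\sqrt y/8\big)\ge1/3 .$$

### 2.2. The class $\mathcal D$

**Definition 1.** The process $\mathbf X$ belongs to class $\mathcal D$ if
$$d\mathbf X_t=\Lambda\operatorname{diag}(\gamma^{(1)}_t,\dots,\gamma_t^{(p)})\,d\mathbf W_t$$
with $\Lambda$ invertible and constant in time.

Write $d_j=\int_0^1(\gamma^{(j)}_t)^2dt$, so that $\Sigma=\Lambda\operatorname{diag}(d_j)\Lambda^T$. The portfolio $b_j=\Lambda^{-T}\mathbf 1_j$ is exposed to the $j$th factor only.

Divide $(0,1]$ into twelve *blocks* $I_a=((a-1)/12,a/12]$, and fix $K\ge2$.

*Assumptions:*

**(A.i)** $n$ is a multiple of 12, and $p/n\to y>0$.

**(A.ii)** For $t\in I_a$,
$$(\gamma_t^{(j)})^2=v^{(j)}_t\exp\{\theta_{j,a}\cdot g(t)\}.$$
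The $v^{(j)}$ are unknown, nonrandom, measurable functions with values in $[1/K,K]$. The function $g:[0,1]\to\mathbb R^3$ is known, satisfies $|g|\le K$, and is $K$-Lipschitz on each block. For $U$ uniform on any block, $\operatorname{Cov}g(U)\ge I/K$.

**(A.iii)** The vectors $(\theta_{j,1},\dots,\theta_{j,12})$, $j\le p$, are independent of each other and of $\mathbf W$. Each $\theta_{j,a}$ lies in $[-K,K]^3$, and its conditional density given $(\theta_{j,a'})_{a'\ne a}$ is at most $K$. The matrix $\Lambda$ is nonrandom or a function of the $\theta$'s.

**(A.iv)** The columns $\Lambda_j$ of $\Lambda$ are orthogonal, and the spectrum of $\Sigma$ lies in $[1/K,K]$.

Under (A.iv), $\Sigma$ has eigenvectors $u_j=\Lambda_j/|\Lambda_j|$ and eigenvalues $\sigma_j=|\Lambda_j|^2d_j$. Since $\Lambda$ may depend on the $\theta$'s, $\Sigma$ can be any prescribed symmetric matrix with spectrum in $[1/K,K]$. Repeated eigenvalues are allowed.

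**Remark 1.** By conditioning, the $v^{(j)}$ may be random and mutually dependent, provided they are independent of $\mathbf W$ and the $\theta$'s. They may thus carry a market-wide volatility, jumps or roughness.

For an example, let the log-variances contain independent Brownian or Ornstein–Uhlenbeck terms with a common law, and take $g(t)=(\sin12\pi t,\sin24\pi t,\sin36\pi t)$. The 36 coordinates of the functions $g1_{I_a}$ lie in the Cameron–Martin space. Each Gaussian term is therefore a nondegenerate Gaussian combination of them plus an independent remainder. Once both parts are truncated to bounded sets, (A.ii) and (A.iii) hold given the remainders.

### 2.3. The quaternion realized covariance matrix and recovery of the factors

For a block, let $Y$ be the $p\times(n/12)$ matrix of its increments. Let $Q$ be the diagonal matrix of the corresponding imaginary quaternions $g(\ell/n)$. Define the *quaternion realized covariance matrix* of the block by
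$$T=(YY^T)^{-1/2}\,YQY^T\,(YY^T)^{-1/2}.$$
We look for isolated left eigenvalues of $T$, that is, points $\lambda$ where $T-\lambda$ is singular and has no second small singular value.

*Step 1.* In each block, go through all $\lambda\in n^{-1}\mathbb Z^3$ with $|\lambda|\le3K$. Retain $\lambda$ if
$$s_1(T-\lambda)\le1/n\quad\text{and}\quad s_2(T-\lambda)\ge r .$$
For a retained $\lambda$, let $x\in\mathbb H^p$ be a unit singular vector for $s_1$. Let $x^\circ$ be a unit leading eigenvector of the real matrix $\operatorname{Re}(xx^*)$. Call $b=(YY^T)^{-1/2}x^\circ$ a *candidate*.

*Step 2.* Let $\rho(b,b')=b^T\Sigma b'/(b^T\Sigma b\cdot b'^T\Sigma b')^{1/2}$, and define $\hat\rho$ likewise with $\Sigma^{\rm RCV}$. Link two candidates if $|\hat\rho|\ge1/2$. Discard every candidate that has no link to another block. The connected components of the remaining graph are the *groups*.

These steps use $O(n^3)$ matrix decompositions and polynomially many further operations. They need no initial estimate.

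**Theorem 1.** *There are $y_0,C>0$, depending only on $K$, with the following property. Let $\mathbf X$ belong to class $\mathcal D$ and satisfy (A.i)–(A.iii) with $y\le y_0$. For large $n$, with probability at least $1-n^{-1/4}$, there are exactly $p$ groups, and they can be numbered so that*
$$\rho(b,b_j)^2\ge1-Cy\quad\text{for every $j$ and every $b$ in group $j$.}$$

Theorem 1 places no restriction on the condition number of $\Lambda$.

### 2.4. Estimation of the eigenvalues

A candidate has a nonvanishing error, so its Rayleigh quotient need not be consistent. We use two candidates from different blocks instead. Let *period* $i$ consist of blocks $2i-1$ and $2i$, and let $S_i$ be its RCV matrix, $1\le i\le6$.

*Step 3.* For group $j$ and period $i$, choose members $b,b'$ of the group from the two blocks of that period. Put
$$\hat\sigma_j(i,i')=\frac{b^TS_{i'}b'}{b^Tb'},\qquad i'\ne i .$$
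Use the value 0 if a member is missing or the denominator vanishes. Then set
$$\hat\sigma_j=\sum_{i'=1}^6\operatorname*{median}_{i\ne i'}\ \hat\sigma_j(i,i'),$$
and let $\hat u_j$ be any member of the group, scaled to unit length.

**Theorem 2.** *There are $y_0,C>0$, depending only on $K$, with the following property. Let $\mathbf X$ belong to class $\mathcal D$ and satisfy (A.i)–(A.iv) with $y\le y_0$. For large $n$, with probability at least $1-n^{-1/4}$, there are exactly $p$ groups and, in the numbering of Theorem 1,*
$$\max_{j\le p}|\hat\sigma_j-\sigma_j|\le C\sqrt{\frac{\log n}{n}},\qquad\min_{j\le p}(\hat u_j^Tu_j)^2\ge1-Cy .$$

Sorting two vectors does not increase their $\ell_\infty$ distance, so the numbering can be removed.

**Corollary 1.** *On the event of Theorem 2, the $j$th largest estimate is within $C\sqrt{\log n/n}$ of the $j$th largest eigenvalue of $\Sigma$, for every $j$. The same bound holds for every Wasserstein distance between the two empirical spectral distributions.*

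The rate is optimal.

**Proposition 2.** *Assume (A.i)–(A.iv), and suppose that the volatility paths are known and that $\Lambda$ is known to be diagonal. For large $n$, every estimator $\hat\sigma$ satisfies*
$$\sup_\Lambda P\Big(|\hat\sigma-\|\Sigma\||\ge\tfrac12\sqrt{\log p/n}\Big)\ge1/3 .$$

## 3. Proofs

### 3.1. Preliminaries

In proving the theorems we take $y$ small in terms of $K$, and then $n$ large. An event holds *with overwhelming probability* (w.o.p.) if, for every $D$, it fails with probability at most $e^{-DL^2}$ for large $n$. All such bounds are uniform in the indices and parameters involved.

We mostly work in one block, with index set $J$, and write $\theta_j$ for $\theta_{j,a}$. Then $Y=\Lambda\Xi$, where $\Xi$ has rows $\xi_j=\xi_j(\theta_j)\in\mathbb R^J$ given by
$$\xi_{j\ell}(\theta)=d_{j\ell}(\theta)^{1/2}z_{j\ell},\qquad d_{j\ell}(\theta)=\int_{(\ell-1)/n}^{\ell/n}v_t^{(j)}e^{\theta\cdot g(t)}dt\in[c/n,C/n].$$
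The $z_{j\ell}$ are independent standard normal variables, independent of the $\theta$'s. The pairs $(\theta_j,z_j)$ are independent, and each $\theta_j$ has density at most $K$. By (A.iii), this remains true conditionally on the $\theta$'s and $z$'s of any other blocks. *Hence every single-block estimate below also holds conditionally on other blocks.*

Suprema over $\theta$ run over $[-K,K]^3$, and $\partial$ denotes differentiation in $\theta$.

Bernstein's inequality and a $1/4$-net of the sphere show that, with probability at least $1-e^{-p}$,
$$\Big\|\Xi\Xi^T-\operatorname{diag}\Big(\sum_{\ell\in J}d_{j\ell}\Big)\Big\|\le C\sqrt y.\tag{3.1}$$

Let $V$ be the span of the rows and $P$ the orthogonal projection onto $V$. A superscript $(j)$ means that row $j$ is left out. Put
$$\zeta_j=(I-P^{(j)})\xi_j,\qquad e_j=\zeta_j/|\zeta_j|,\qquad\Phi=(\Xi\Xi^T)^{-1}\Xi .$$
For $x\in V\otimes\mathbb H$, the vector $\Phi x$ lists the coefficients of $x$ in the basis $(\xi_k)$. The $k$th row of $\Phi$ is $e_k^T/|\zeta_k|$. Under (3.1) the spectrum of $\Xi\Xi^T$ lies in $[c,C]$, so
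$$c\le|\zeta_k|\le C,\qquad c|x|\le|\Phi x|\le C|x|,\qquad cP\le\sum_ke_ke_k^T\le CP.\tag{3.2}$$
The same then holds for every subfamily of rows.

The real isometry $x\mapsto Y^T(YY^T)^{-1/2}x$ identifies $T-\lambda$ with the skew-Hermitian operator $H(\lambda)=PQP-\lambda$ on $V\otimes\mathbb H$. We use this identification from now on. A candidate then satisfies $\Lambda^Tb=\Phi x^\circ$.

For $\lambda\in\mathbb R^3$ and $\eta>0$, define
$$G=G(\lambda,\eta)=(H(\lambda)+\eta)^{-1},\qquad R=\|G\|_2^2=\sum_k\frac1{s_k(H(\lambda))^2+\eta^2},$$
and extend $G$ by zero on $V^\perp$. The operator $G$ is normal, so $|G^*x|=|Gx|$ for all $x$. Also
$$G+G^*=2\eta\,GG^*.\tag{3.3}$$
Finally, put
$$h_j=P^{(j)}Qe_j,\qquad\psi_j=G^{(j)}h_j,\qquad F_j=\eta+e_j^TQe_j-\lambda+h_j^*G^{(j)}h_j .$$
We view these as functions of $(\lambda,\eta,\theta)$ by replacing $\xi_j$ with $\xi_j(\theta)$. Note that $|h_j|\le K$.

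**Lemma 1.** *For a nonrandom quaternion matrix $B$, let $\mathcal N(B)=\sup_\theta(|B\xi_j(\theta)|+\|B\,\partial\xi_j(\theta)\|)$. Then $E\mathcal N(B)^2\le C\|B\|_2^2/n$. With probability at least $1-e^{-L^4}$,*
$$\mathcal N(B)\le Cn^{-1/2}\big(\|B\|_2+L^2\|B\|\big).$$

*Proof.* Each derivative of $\xi_j(\theta)$ of order at most three is $z_j$ multiplied by a nonrandom diagonal matrix of norm at most $Cn^{-1/2}$. The first claim follows from the Sobolev embedding $H^2\subset L^\infty$ on a three-dimensional cube. As a function of $z_j$, $\mathcal N(B)$ is $Cn^{-1/2}\|B\|$-Lipschitz, so Gaussian concentration gives the second. ∎

We apply Lemma 1 conditionally, with $B$ depending on the rows other than $j$.

**Lemma 2.** *We have $(H+\eta)(e_j-\psi_j)=e_jF_j$ and*
$$G=G^{(j)}+(e_j-\psi_j)F_j^{-1}(e_j+G^{(j)*}h_j)^*.\tag{3.4}$$
*The first identity also holds at $\eta=0$ if $H^{(j)}$ is invertible, and so does (3.4) if in addition $F_j\ne0$. For $\eta>0$,*
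$$\operatorname{Re}F_j=\eta(1+|\psi_j|^2),\qquad e_j^TGe_j=F_j^{-1},\qquad|Ge_j|^2=\frac{1+|\psi_j|^2}{|F_j|^2},\tag{3.5}$$
$$|R-R^{(j)}|\le\frac{1+|\psi_j|^2}{\eta|F_j|}\le\eta^{-2},\tag{3.6}$$
$$|G^2e_j|\le\frac{|(G^{(j)})^2h_j|}{|F_j|}+\frac{(1+|\psi_j|^2)^{3/2}}{|F_j|^2}.\tag{3.7}$$

*Proof.* In the decomposition $V=V^{(j)}\oplus\mathbb Re_j$,
$$H=\begin{pmatrix}H^{(j)}&h_j\\-h_j^*&e_j^TQe_j-\lambda\end{pmatrix}.$$
Block multiplication and inversion give the first two identities. Together with (3.3) for $G^{(j)}$, they give (3.5).

Both vectors in the rank-one term of (3.4) have squared length $1+|\psi_j|^2$. Since $\operatorname{Re}\operatorname{tr}G=\eta R$, taking real traces gives (3.6). Applying (3.4) to $Ge_j=(e_j-\psi_j)F_j^{-1}$ gives (3.7). ∎

**Lemma 3.** *There are $\delta=\delta(K)\le1/10$ and an event $\mathcal R_j$, determined by $z_j$ and the other rows, with $P(\mathcal R_j^c)\le2e^{-L^4}$, on which the following hold.*

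*(i) For all $\theta$, $c\le|\zeta_j(\theta)|\le C$ and $|P^{(j)}\xi_j(\theta)|\le C\sqrt y$.*

*(ii) For every $\lambda$ and $\eta\ge0$ at which $G^{(j)}$ exists and $\sup_\theta|\psi_j|\le2\delta$,*
$$|\operatorname{Im}F_j(\theta)-\operatorname{Im}F_j(\theta')|\ge c|\theta-\theta'|\quad\text{for all }\theta,\theta'.$$

*Proof.* Write $g_\ell=g(\ell/n)$ and $\pi_\ell=\xi_{j\ell}(\theta)^2/|\xi_j(\theta)|^2$. With probability at least $1-Ce^{-cn}$, the $4\times4$ matrix $n^{-1}\sum_{\ell\in J}z_{j\ell}^2(1,g_\ell)(1,g_\ell)^T$ has its spectrum in $[c,C]$. This follows from (A.ii) and Bernstein's inequality.

On this event, for all $\theta$, we have $c\le|\xi_j(\theta)|\le C$, $\|\partial\xi_j(\theta)\|\le C$ and $\pi_\ell\ge cz_{j\ell}^2/n$. Hence, for a unit vector $x\in\mathbb R^3$,
$$\operatorname{Var}_\pi(x\cdot g)=\min_{t}\sum_\ell\pi_\ell(x\cdot g_\ell-t)^2\ge c .$$
Since $\partial\log d_{j\ell}=g_\ell+O(1/n)$, the Jacobian of $\theta\mapsto\sum_\ell\pi_\ell g_\ell$ is $\operatorname{Cov}_\pi(g)+O(1/n)$.

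Let $\mathcal R_j$ be the intersection of this event with $\{\mathcal N(P^{(j)})\le C\sqrt y\}$, whose probability is controlled by Lemma 1. Then (i) holds. Moreover $e_j(\theta)$ is within $C\sqrt y$ of $\xi_j(\theta)/|\xi_j(\theta)|$ in the $C^1$ norm. So the Jacobian of $e_j^TQe_j$ is $\operatorname{Cov}_\pi(g)+O(\sqrt y)$, and $\|\partial h_j\|\le C$.

By normality, $\|\partial(h_j^*G^{(j)}h_j)\|\le C|\psi_j|$. For small $\delta$ and $y$, the symmetric part of the Jacobian of $\operatorname{Im}F_j$ is therefore at least $cI$ on the whole cube. Integrating along the segment from $\theta'$ to $\theta$ proves (ii). ∎

Let $\mathcal E_j(\lambda,\eta)=\mathcal R_j\cap\{\sup_\theta|\psi_j|\le\delta\}$. This event does not involve $\theta_j$. On it, given everything except $\theta_j$, the vector $\operatorname{Im}F_j$ has density at most $C$ in $\mathbb R^3$. Since $|F_j|\ge\eta$, on $\mathcal E_j(\lambda,\eta)$ and for $\eta\ge\eta_0$ we obtain
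$$P_{\theta_j}(|F_j|\le t)\le Ct^3,\quad E_{\theta_j}|F_j|^{-2}\le C,\quad E_{\theta_j}|F_j|^{-3}\le CL,\quad E_{\theta_j}|F_j|^{-4}\le C/\eta.\tag{3.8}$$
The second bound is uniform in $\eta$. This is where three dimensions are needed.

### 3.2. Proofs of Propositions 1 and 2

Let $P_0$ be the law of $n$ i.i.d. $N(0,I)$ vectors. Let $P_1$ be the mixture, over a random unit vector $u$, of the laws of $n$ i.i.d. $N(0,I+huu^T)$ vectors, where $0<h<1$. Gaussian integration gives
$$1+\chi^2(P_1,P_0)=E\big(1-h^2(u^Tu')^2\big)^{-n/2},\tag{3.9}$$
with $u'$ an independent copy of $u$. If $\chi^2\le4/9$, the total variation distance is at most $1/3$. Any estimator of the largest eigenvalue then errs by at least $h/2$, with probability at least $1/3$, under one of the two laws.

For Proposition 1, rescale the increments so that they are i.i.d. $N(0,\Sigma)$. Take $u$ uniform on $\{\pm p^{-1/2}\}^p$ and $h=\sqrt y/4$. Then (3.9) is at most
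$$Ee^{nh^2(u^Tu')^2}\le(1-2nh^2/p)^{-1/2}\to(7/8)^{-1/2}<13/9 .$$

For Proposition 2, let $\Lambda=\operatorname{diag}\big((\sigma_j/d_j)^{1/2}\big)$. Rescaling each entry of each increment by a known factor gives i.i.d. $N(0,\operatorname{diag}(\sigma_j))$ vectors. Take $u$ uniform on the coordinate vectors and $h^2=\log p/n$. Then
$$\chi^2=p^{-1}\{(1-h^2)^{-n/2}-1\}\to0 .$$ ∎

### 3.3. Proof of Theorem 1

We first bound the resolvent. We then show that each factor produces a candidate with high probability, and finally that false candidates are discarded.

**Proposition 3.** *Fix $\lambda\in\mathbb R^3$ and any subfamily of rows. Then:*

*(i) $R(\lambda,\eta_0)\le Cp$ w.o.p.*

*(ii) For a suitable $\kappa=C\sqrt y\le\delta$, each event*
$$\mathcal E_j^*=\mathcal R_j\cap\Big\{\sup_{\lambda'\in\mathbb R^3}\sup_\theta|\psi_j(\lambda',\eta_0)|\le\kappa\Big\}$$
*holds w.o.p.*

*(iii) $P\{s_1(H(\lambda))\le2r\}\le Cn^{-0.44}$.*

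*Proof.* (i) If (3.1) and all the $\mathcal E_j(\lambda,\eta)$ hold, then (3.2) and (3.5) give
$$R\le C\sum_j|F_j|^{-2}1_{\mathcal E_j}.$$
By (3.8), the right side has mean at most $C_1p$, where $C_1$ depends only on $K$. Put $M=4(C_1+2)p$ and $t=L^3/n$. We claim that for all $\eta\ge\eta_0$,
$$P\{R(\lambda,\eta)>M/4\}\le e^{1-tp}.\tag{3.10}$$
This is trivial for $\eta\ge1$. It suffices to deduce it at $\eta$ from its validity at $2\eta$.

Let $\mathcal G$ be the event that (3.1) holds and that $\mathcal E_j(\lambda,\eta)$ holds for every $j$ with $R^{(j)}\le2M$. Apply Lemma 1 to $G^{(j)}Q(I-P^{(j)})$. On $\mathcal R_j$, outside an event of probability $e^{-L^4}$,
$$\sup_\theta|\psi_j|\le C\sqrt{R^{(j)}/n}+CL^2n^{-0.01}.\tag{3.11}$$
For small $y$, it follows that $P(\mathcal G^c)\le e^{-L^4/2}$.

Let $Z=\min(R,M)$ and $Z_j=\min(R^{(j)},M)$. Since $R(\lambda,\eta)\le4R(\lambda,2\eta)$, the induction hypothesis gives $P(R>M)\le e^{1-tp}$. On $\mathcal G\cap\{R\le M\}$ all the $\mathcal E_j$ hold, by (3.6) and $\eta^{-2}\le M$. Hence
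$$EZ\le C_1p+M\big(e^{1-tp}+e^{-L^4/2}\big)\le(C_1+1)p .$$

By (3.6), $|Z-Z_j|\le\eta^{-2}$, and $Z\ne Z_j$ forces both $R$ and $R^{(j)}$ to be at most $2M$. Therefore, on $\mathcal G$,
$$\sum_j(Z-Z_j)^2\le2\eta^{-2}\sum_j|Ge_j|^2\,1_{\{R\le2M\}}\le Cn\eta^{-2}.$$

We use the modified logarithmic Sobolev inequality [Boucheron, Lugosi and Massart (2013), Theorem 6.6]. It states that if $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th, then
$$sE(Ze^{sZ})-Ee^{sZ}\log Ee^{sZ}\le\sum_jE\big[e^{sZ}\phi(-s(Z-Z_j))\big],\qquad\phi(x)=e^x-x-1 .$$
For $0<s\le t$ we have $s|Z-Z_j|\le1$, and $\phi(x)\le x^2$ on $[-1,1]$. As $Ee^{sZ}\ge1$, the right side is at most
$$s^2\big\{Cn\eta^{-2}+p\eta^{-4}e^{tM}P(\mathcal G^c)\big\}Ee^{sZ}\le Cs^2n\eta^{-2}Ee^{sZ}.$$
Thus $s^{-1}\log Ee^{sZ}$ has derivative at most $Cn\eta^{-2}$ on $(0,t]$. Integration gives
$$\log Ee^{t(Z-EZ)}\le Ct^2n\eta^{-2}\le CL^6n^{-0.02}\le1 .$$
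So $P(Z>EZ+p)\le e^{1-tp}$. This proves (3.10), and hence (i).

(ii) Apply (i), with row $j$ left out, and (3.11) on an $n^{-2}$-net of $\{|\lambda'|\le n\}$. The resolvent is $\eta_0^{-2}$-Lipschitz in $\lambda'$, so the bound extends to that ball. Outside the ball, $\|G^{(j)}\|\le2/n$.

(iii) Take $\eta=2r$. Let $\mu_N$ be the maximum of $E\|G^2\|_2^2$ over subfamilies of $N$ rows, with $\mu_0=0$. Since $|\psi_j|$ decreases in $\eta$, the event $\mathcal E_j^*$ implies $\mathcal E_j(\lambda,\eta)$. By (3.2) and (3.7), w.o.p.,
$$\|G^2\|_2^2\le C\sum_j\Big(|F_j|^{-2}\sup_\theta|(G^{(j)})^2h_j|^2+|F_j|^{-4}\Big)1_{\mathcal E_j}.$$
The left side never exceeds $p\eta^{-4}$, so the exceptional event is negligible in the mean.

Integrate the $j$th term over $\theta_j$ using (3.8), and then over $z_j$ using Lemma 1. This gives $\mu_N\le Cy\,\mu_{N-1}+Cp/r$. For small $y$, induction yields $\mu_N\le Cp/r$.

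If $s_1(H(\lambda))\le2r$, then $\|G^2\|_2^2\ge(8r^2)^{-2}$. By Markov's inequality this has probability at most $Cpr^3\le Cn^{-0.44}$. ∎

**Proposition 4.** *For each $j$ there is an event $\mathcal A_j\subset\mathcal E_j^*$ with $P(\mathcal A_j^c)\le Cn^{-0.44}$, on which there is a point $\lambda_j$ such that $H(\lambda_j)$ has the null vector*
$$w_j=\xi_j-G^{(j)}(\lambda_j,0)(Q-\lambda_j)\xi_j,\qquad|w_j-\xi_j|\le C\sqrt y .$$
*The event $\mathcal A_j$ and the pair $(\lambda_j,w_j)$ depend on the other rows only through $V^{(j)}$. For every random function $\varphi\ge0$ not involving $\theta_j$,*
$$E[\varphi(\lambda_j);\mathcal A_j]\le C\int_{|\lambda|\le3K}E\big[\varphi(\lambda);\,s_1(H^{(j)}(\lambda))\ge r\big]\,d\lambda.\tag{3.12}$$

*Proof.* Work on $\mathcal E_j^*$. By the resolvent identity and normality, the map $\lambda\mapsto\lambda+\operatorname{Im}F_j(\lambda,\eta_0)$ is $\kappa^2$-Lipschitz on $\mathbb R^3$. It is bounded by $2K$. It therefore has a unique fixed point $\tilde\lambda=\tilde\lambda(\theta)$, with $|\tilde\lambda|\le2K$, and
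$$\tfrac12|\lambda-\tilde\lambda|\le|\operatorname{Im}F_j(\lambda,\eta_0)|\le2|\lambda-\tilde\lambda|.\tag{3.13}$$
Lemma 3 at $\lambda=\tilde\lambda(\theta)$ now gives $|\tilde\lambda(\theta)-\tilde\lambda(\theta')|\ge c|\theta-\theta'|$. So $\tilde\lambda(\theta_j)$ has a bounded density given $z_j$ and the other rows. Define
$$\mathcal A_j=\mathcal E_j^*\cap\{s_1(H^{(j)}(\tilde\lambda(\theta_j)))>2r\}.$$
Proposition 3(ii) and (iii) give the bound on $P(\mathcal A_j^c)$.

On $\mathcal A_j$, let $\mathcal U=\{\lambda:|\lambda-\tilde\lambda|\le r\}$. For $\lambda\in\mathcal U$ we have $s_1(H^{(j)}(\lambda))\ge r$. Whenever this inequality holds,
$$G^{(j)}(\lambda,0)=G^{(j)}(\lambda,\eta_0)\,U,\qquad U=I+\eta_0G^{(j)}(\lambda,0),\qquad\|U\|\le2,\tag{3.14}$$
and the two factors commute. Thus $\sup_\theta|\psi_j(\lambda,0)|\le2\kappa$ on $\mathcal U$.

The quaternion $F_j(\lambda,0)$ is imaginary, and $\lambda\mapsto\lambda+F_j(\lambda,0)$ is $4\kappa^2$-Lipschitz on $\mathcal U$. The resolvent identity in $\eta$ gives $|F_j(\tilde\lambda,0)|\le2\kappa^2\eta_0$. By the contraction principle, $F_j(\cdot,0)$ has a unique zero $\lambda_j\in\mathcal U$, and
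$$|\lambda_j-\tilde\lambda|\le\eta_0,\qquad\tfrac12|\lambda-\lambda_j|\le|F_j(\lambda,0)|\le2|\lambda-\lambda_j|\quad(\lambda\in\mathcal U).\tag{3.15}$$

By Lemma 2, $e_j-\psi_j(\lambda_j,0)$ is a null vector of $H(\lambda_j)$. In general $G^{(j)}(Q-\lambda+\eta)=P^{(j)}+G^{(j)}Q(I-P^{(j)})$, so
$$|\zeta_j|(e_j-\psi_j)=\xi_j-G^{(j)}(Q-\lambda+\eta)\xi_j.\tag{3.16}$$
This identifies $w_j$. The bound on $w_j-\xi_j$ follows from Lemma 3(i) and $|\psi_j|\le2\kappa$.

For (3.12), it suffices to show that $|\lambda_j(\theta)-\lambda_j(\theta')|\ge c|\theta-\theta'|$ whenever $\mathcal A_j$ holds at both $\theta$ and $\theta'$. If the left side is at least $\eta_0$, it is at least $|\tilde\lambda(\theta)-\tilde\lambda(\theta')|/3$, which suffices. Otherwise $\lambda_j(\theta)$ lies in the ball $\mathcal U$ belonging to $\theta'$. Lemma 3 and (3.15) then give
$$c|\theta-\theta'|\le|F_j(\lambda_j(\theta),0,\theta')|\le2|\lambda_j(\theta)-\lambda_j(\theta')| .$$ ∎

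On $\mathcal A_j$, define
$$\beta=\Phi w_j-\mathbf 1_j\in\mathbb H^p .$$
Its $j$th entry is zero, and $|\beta|\le C\sqrt y\le1$ under (3.1).

**Proposition 5.** *Suppose that (3.1) and all the $\mathcal E_k^*$ hold. Let $x$ be the unit singular vector at a retained point. Then either*

- *$x$ is* diffuse*: $\max_k|(\Phi x)_k|\le Cn^{-0.01}$; or*
- *$x$ is* attached *to some $j$: $|e_j^Tx|\ge1-2\kappa^2$.*

*In the second case, $f=\Phi x^\circ$ satisfies $|f_j|\ge c$ and $\sum_{k\ne j}f_k^2\le Cy$.*

*On $\mathcal A_j$, at least one retained point is attached to $j$. For every such point, $f$ is a nonzero multiple of a vector*
$$\mathbf 1_j+\operatorname{Re}(\beta q)+\varepsilon,\qquad q\in\mathbb H,\quad|q|\le C,\quad|\varepsilon|\le n^{-1/2}.\tag{3.17}$$

*Proof.* Let $\lambda$ be retained. As $H(\lambda)$ is skew-Hermitian and $s_1$ is simple, $H(\lambda)x=xq_0$ with $q_0$ imaginary and $|q_0|\le1/n$. Hence
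$$G(\lambda,\eta_0)=x(q_0+\eta_0)^{-1}x^*+G_\perp,$$
where $G_\perp$ acts on $x^\perp$ and has norm at most $1/r$. Put $\alpha_k=|e_k^Tx|$ and $\mu=|q_0+\eta_0|\le2\eta_0$. By (3.5),
$$\frac{\alpha_k}\mu\le|Ge_k|\le\frac{1+\kappa^2}{|F_k|}\le(1+\kappa^2)\Big(\frac{\alpha_k^2}\mu+\frac1r\Big).\tag{3.18}$$
So $\alpha_k\le(1+\kappa^2)(\alpha_k^2+2n^{-0.01})$. For large $n$ this forces $\alpha_k\le5n^{-0.01}$ or $\alpha_k\ge1-2\kappa^2$, which is the dichotomy.

We have $x^\circ=\operatorname{Re}(xq)/|\operatorname{Re}(xq)|$ for a unit quaternion $q$ that maximizes the denominator. The maximum is at least $1/2$ and at least $\max_k\alpha_k$. If $x$ is attached to $j$, its part orthogonal to $e_j$ has length at most $2\kappa$, so that of $x^\circ$ has length at most $3\kappa$. Also $e_j$ is within $C\sqrt y$ of $\xi_j/|\xi_j|$. The bounds on $f$ now follow from (3.2).

Suppose that $\mathcal A_j$ holds. The min–max principle gives $s_2(H(\lambda))\ge s_1(H^{(j)}(\lambda))\ge r$ on $\mathcal U$. So the grid point nearest to $\lambda_j$ is retained.

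At any retained point with $|\lambda-\lambda_j|\le6/n$, we have $|H(\lambda)w_j|\le6|w_j|/n$. Hence, for some unit quaternion $q_1$,
$$\big|x-w_jq_1/|w_j|\big|\le C/(nr)=Cn^{-0.52}.\tag{3.19}$$
In particular $\alpha_j\ge1/2$, so this point is attached to $j$.

Conversely, let a retained $\lambda$ be attached to $j$. Then (3.18) gives $|F_j(\lambda,\eta_0)|\le3\eta_0$, and (3.13) gives $\lambda\in\mathcal U$. Unless $\lambda=\lambda_j$, (3.4) yields
$$n\le\|H(\lambda)^{-1}\|\le r^{-1}+2|F_j(\lambda,0)|^{-1}.$$
By (3.15), $|\lambda-\lambda_j|\le6/n$, so (3.19) holds. It follows that $f=\operatorname{Re}((\mathbf 1_j+\beta)q')+O(n^{-0.52})$ for some $q'$ with $|q'|\le C$. Since $|f_j|\ge c$, also $|\operatorname{Re}q'|\ge c$. Dividing by $\operatorname{Re}q'$ gives (3.17). ∎

*Proof of Theorem 1.* The hypotheses of Proposition 5 hold in all blocks w.o.p. With $f=\Lambda^Tb$ and $f'=\Lambda^Tb'$, we have $b^T\Sigma b'=\sum_kd_kf_kf_k'$. Summing (3.1) over the blocks shows that $|\hat\rho-\rho|\le C\sqrt y$ for all pairs of portfolios. For small $y$, two attached candidates are therefore linked exactly when they are attached to the same $j$. A candidate attached to $j$ has $\rho(b,b_j)^2\ge1-Cy$.

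Now take a diffuse $x$ from one block and a retained $x'$ from another. Multiply the rows of $\Xi$ in the first block by independent random signs. This preserves the joint law of the $\theta$'s and the data. It also preserves $V$, the retained points and their singular lines, while multiplying the entries of $\Phi x$ by those signs.

Fix $x$ and $x'$ as functions of the row spaces. Let $x_\ast$ and $x_\ast'$ be any of their real components. Then $\sum_kd_k(\Phi x_\ast)_k(\Phi'x'_\ast)_k$ is conditionally a Rademacher sum with variance at most $Cn^{-0.02}$. By Hoeffding's inequality, w.o.p. it is at most $n^{-0.005}$ in absolute value, simultaneously for all $O(n^6)$ choices.

The vectors $x^\circ$ and $x'^\circ$ are combinations of real components with bounded coefficients. Hence $|\rho|=o(1)$ for the two candidates, and they are not linked. So every diffuse candidate is discarded.

By successive conditioning, $\mathcal A_j$ fails in three given blocks with probability at most $Cn^{-1.32}$. Outside an event of probability $Cn^{-0.32}$, every $j$ therefore has attached candidates in at least ten blocks. The groups are then exactly the $p$ sets of candidates attached to $j=1,\dots,p$. ∎

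### 3.4. Proof of Theorem 2

The vectors $\beta$ are only known to have length $O(\sqrt y)$. The main task is to show that those from two blocks satisfy $\sum_k|\beta_k|^2|\beta_k'|^2\le C/n$, outside an event of polynomially small probability.

**Lemma 4.** *Fix a subfamily of rows, a point $|\lambda|\le3K$, and nonrandom weights $\omega_k\ge0$ with $\sum_k\omega_k\le1$. Let $\Omega=\operatorname{diag}(\omega_k)$ and $B=\Omega^{1/2}\Phi G(\lambda,\eta_0)$. Outside an event of probability $CL^6\sum_k\omega_k^{3/2}+2/n$,*
$$\|B\|_2\le C\qquad\text{and}\qquad\|B\|\le CL^{-2}.$$

*Proof.* Put $A=Q-\lambda+\eta_0$ and $m=\Phi G\Phi^T=(\Xi A\Xi^T)^{-1}$. By (3.5), $m_{kk}=|\zeta_k|^{-2}F_k^{-1}$. On $\mathcal E_k=\mathcal E_k(\lambda,\eta_0)$, which holds w.o.p.,
$$|m_{kk}|\le C/\eta_0,\qquad|\text{row $k$ of }\Phi G|\le C|m_{kk}|.\tag{3.20}$$

*Removing a row.* For $k\ne j$, (3.4) and (3.16) give
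$$m_{kj}=-(\Phi^{(j)}G^{(j)}A\xi_j)_k\,m_{jj}.$$
By Lemma 1 and (3.20), w.o.p., $|m_{kj}|\le CL^2n^{-1/2}|m^{(j)}_{kk}||m_{jj}|$. The same argument applied to $G^*$ gives this bound for $|m_{jk}|$. The block inversion identity $m_{kk}-m_{kk}^{(j)}=m_{kj}m_{jj}^{-1}m_{jk}$ now shows that, w.o.p.,
$$|m_{kk}-m^{(j)}_{kk}|\le CL^4n^{-0.02}|m_{kk}^{(j)}|,\qquad|m_{kj}|\le CL^2n^{-1/2}|m_{kk}||m_{jj}|.\tag{3.21}$$

*The diagonal.* Let $X_k=\omega_k|m_{kk}|^2$ and $\tau=L^{-4}$. By (3.8),
$$\sum_kP(X_k>\tau,\ \mathcal E_k)\le CL^6\sum_k\omega_k^{3/2}.$$

We bound the $N$th moment of $\sum_k\min(X_k,\tau)$, where $N=\lceil L\rceil$. Fix an $N$-tuple of indices, and let $S$ be the set of its values. For $k\in S$, let $X_k^S$ be $\min(X_k,\tau)1_{\mathcal E_k}$ computed after deleting the rows in $S\setminus\{k\}$. Applying (3.21) at most $N$ times shows that $\min(X_k,\tau)\le2X_k^S$ for all $k\in S$, w.o.p.

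Given the rows outside $S$, the variables $X_k^S$ are independent. They are bounded by $\tau$ and, by (3.8), have conditional means at most $C\omega_k$. The tuple therefore contributes at most
$$2^N\tau^{N-|S|}\prod_{k\in S}(C\omega_k)+e^{-2L^2}.$$
Sum over the tuples one entry at a time. A new index contributes total weight at most $C$, and a repeated index at most $N\tau\le1$. So the $N$th moment is at most $C^N+p^Ne^{-2L^2}\le C^N+1$. By Markov's inequality, $\sum_k\min(X_k,\tau)\le C$ with probability at least $1-1/n$.

Thus, outside an event of the stated probability, (3.20) and (3.21) hold, $\max_kX_k\le\tau$, and $\sum_kX_k\le C$.

*The two norms.* By (3.3),
$$BB^*=\Omega^{1/2}(m+m^*)\Omega^{1/2}/(2\eta_0).$$
By (3.20), its diagonal entries are at most $CX_k$. By (3.21), its off-diagonal entries are at most $CL^2n^{-0.01}\sqrt{X_kX_j}$ in modulus. Hence
$$\|B\|_2^2\le C\sum_kX_k\le C,\qquad\|B\|^2\le C\tau+CL^2n^{-0.01}\sum_kX_k\le CL^{-4}.$$ ∎

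**Proposition 6.** *Fix $j$ and nonrandom weights $\omega_k\ge0$ with $\sum_k\omega_k\le1$. There is $C_2=C_2(K)$ such that*
$$P\Big(\mathcal A_j,\ \sum_k\omega_k|\beta_k|^2>C_2/n\Big)\le CL^6\sum_k\omega_k^{3/2}+C/n.\tag{3.22}$$
*Moreover,*
$$E\Big[\sum_k\min(1,|\beta_k|^3);\,\mathcal A_j\Big]\le CL^7n^{-1/2}.\tag{3.23}$$

*Proof.* When $s_1(H^{(j)}(\lambda))\ge r$, define
$$\beta(\lambda,\theta)=-\Phi^{(j)}G^{(j)}(\lambda,\eta_0)\,U\,(Q-\lambda)\,\xi_j(\theta),$$
with $U$ as in (3.14). The entries of $\beta$ other than the $j$th form the vector $\beta(\lambda_j,\theta_j)$. For $|\lambda|\le3K$, the matrix $U(Q-\lambda)$ has norm at most $C$ and does not involve row $j$.

Fix such a $\lambda$. Apply Lemma 4 without row $j$, and then Lemma 1. Outside an event of probability $CL^6\sum_k\omega_k^{3/2}+3/n$, the condition $s_1(H^{(j)}(\lambda))\ge r$ implies
$$\sup_\theta|\Omega^{1/2}\beta(\lambda,\theta)|^2\le C_2/n .$$
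Let $\varphi(\lambda)$ be the indicator that this inequality fails. It does not involve $\theta_j$, so (3.12) gives (3.22).

Under the same condition, (3.20) and Lemma 1 give, w.o.p.,
$$\sup_\theta|\beta_k(\lambda,\theta)|\le CL^2n^{-1/2}|F_k^{(j)}|^{-1}1_{\mathcal E_k^{(j)}}.$$
Take $\varphi(\lambda)=\sum_k\min(1,\sup_\theta|\beta_k(\lambda,\theta)|^3)$ in (3.12). The third bound in (3.8) gives (3.23). ∎

*Proof of Theorem 2.* Put $l_k=|\Lambda_k|^2=\sigma_k/d_k\in[c,C]$. If $f=\Lambda^Tb$, then $b=\sum_kf_kl_k^{-1/2}u_k$. The eigenvector bound therefore follows from Proposition 5 and the proof of Theorem 1.

Call period $i$ *good for $j$* if $\mathcal A_j$ holds in both of its blocks and the corresponding vectors satisfy
$$|\beta|\le1,\qquad|\beta'|\le1,\qquad\sum_k|\beta_k|^2|\beta'_k|^2\le C_2/n .$$
Condition on the other periods. Condition further on the second block, and apply (3.22) to the first with $\omega_k=|\beta_k'|^2$. Then average over the second block using (3.23). The period fails to be good with conditional probability at most
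$$Cn^{-0.44}+CL^{13}n^{-1/2}\le Cn^{-0.44}.$$
Three given periods all fail with probability at most $Cn^{-1.32}$. So, outside an event of probability $Cn^{-0.32}$, *every $j$ has at most two periods that are not good.*

Fix $j$ and $i\ne i'$, and condition on all the $\theta$'s. Write
$$S_{i'}=\Lambda\hat D\Lambda^T,\qquad D=\operatorname{diag}\Big(\int_{\text{period }i'}(\gamma_t^{(k)})^2dt\Big),\qquad D_0=\operatorname{diag}(l_k^{-1}).$$
Then $\hat\sigma_j(i,i')=f^T\hat Df'/f^TD_0f'$. Suppose that period $i$ is good for $j$. The next two bounds hold outside an event of probability $n^{-3}$.

First, let $x$ be $\mathbf 1_j$ or a real component of $\beta$, and let $x'$ be $\mathbf 1_j$ or a real component of $\beta'$. These vectors have length at most one and are conditionally independent of $\hat D$. Bernstein's inequality gives
$$|x^T(\hat D-D)x'|\le C\sqrt{L/n}.$$

Second, multiply the rows $k\ne j$ in the first block of period $i$ by independent random signs. This preserves the law of the data, the vector $w_j$ and the goodness of the period. It multiplies the $\beta_k$ by those signs. For real components $x$ of $\beta$ and $x'$ of $\beta'$, both $x^TDx'$ and $x^TD_0x'$ are thus conditionally Rademacher sums with variance at most $C/n$. Hoeffding's inequality gives
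$$|x^TDx'|+|x^TD_0x'|\le C\sqrt{L/n}.$$

The ratio $\hat\sigma_j(i,i')$ is unchanged by rescaling $f$ and $f'$, so we may take them in the form (3.17). The matrices $D$ and $D_0$ are diagonal and $\beta_j=\beta_j'=0$, so they produce no cross terms between $\mathbf 1_j$ and $\beta$ or $\beta'$. By (3.1), $\|\hat D\|\le C$. Therefore
$$f^T\hat Df'=D_{jj}+O(\sqrt{L/n}),\qquad f^TD_0f'=l_j^{-1}+O(\sqrt{L/n}).$$
Whichever members of the group were chosen, it follows that
$$|\hat\sigma_j(i,i')-l_jD_{jj}|\le C\sqrt{L/n}.$$

A union bound makes this hold for all $j$, all periods $i$ good for $j$, and all $i'\ne i$. For each $j$ and $i'$, at least three of the five values in the median are then accurate, so the median is too. The numbers $l_jD_{jj}$ sum over the six periods to $l_jd_j=\sigma_j$. The total failure probability is at most $Cn^{-0.32}\le n^{-1/4}$. ∎

## 4. Conclusion and discussions

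For diffusions without drift, leverage or noise, observed in the regime $p/n\to y>0$, the results are as follows.

- When all components share one volatility path, the largest eigenvalue of the ICV matrix cannot be estimated consistently, however small $y$ is.
- When the factors have their own random volatilities as in (A.ii)–(A.iii), and $y\le y_0(K)$, all $p$ factors can be found in polynomial time.
- If the loadings are also orthogonal and the spectrum lies in $[1/K,K]$, all $p$ eigenvalues can be estimated at the rate that is optimal when the eigenvectors are known.

The constant $y_0$ obtained from the proof is small. The twelve blocks, the grid and the thresholds were chosen for the analysis, and we make no claim about performance at practical sample sizes.

Several questions remain open. We do not know the largest value of $y$ at which uniform recovery of the eigenvalues is possible. Leverage would break the sign symmetry used in Sections 3.3 and 3.4, so it requires a further argument. Microstructure noise and eigenvectors that move over time are also not covered.
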